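# GUARANTEED CONVERGENCE LIMITS FIXED-COEFFICIENT ACCELERATION IN GRIFFIN–LIM PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accelerated Griffin–Lim methods are run with parameters far outside the range in which they are known to converge globally. We show that no such guarantee can cover those parameters. Consider any method that combines Griffin–Lim evaluations using fixed scalar coefficients and finitely many stored vectors. Measure its worst local contraction factor over the spectral interval $[0,1-\delta]$, where $0<\delta\le1/16$. If this factor is below $e^{-4\delta/(1-\delta)}$, then, from a suitable initial state, the method fails to converge on a noiseless STFT instance whose solution is unique up to phase, is regular, and has spectral gap exactly $\delta$. The instance has hop one and a nearly rectangular window. For real signals the failure survives small perturbations. The bound is sharp to first order: in this class, the best factor compatible with convergence on all instances from all states is $1-4\delta+O(\delta^2)$. Plain Griffin–Lim has factor $1-\delta$, and geometry-optimal tuning has factor $1-\Theta(\sqrt\delta)$.

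In particular, the critical momentum for global convergence of fast Griffin–Lim is exactly $1/2$. Failure also occurs with standard settings. For real signals with independently noisy magnitudes, a Hann window, 75% overlap, even hop, momentum $0.99$ and random initial phases, the probability that fast Griffin–Lim converges tends to zero as the recording grows. Finally, feedback removes the limit: an adaptive method with no spectral input converges on every instance, and has root factor at most $(1-\sqrt\delta)/(1+\sqrt\delta)$ whenever its limit is a regular solution.

## 1 INTRODUCTION

The Griffin–Lim algorithm (GLA) reconstructs a signal from short-time Fourier transform (STFT) magnitudes by alternating projections (Griffin and Lim, 1984). Its fast variant FGLA adds momentum, usually $\alpha=0.99$, and was introduced without a convergence proof (Perraudin et al., 2013). Nenov et al. (2024) obtained a global guarantee for $\alpha<1/2$ and for part of a three-parameter family, AGLA. Their best-performing parameters lie outside that part.

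Anonymous (2026) approached the problem locally. Near a regular solution, GLA contracts by $1-\delta$, where the gap $\delta$ is the squared sine of a principal angle. That work finds the AGLA parameters with the best local factor, which is $1-\Theta(\sqrt\delta)$. Its experiments, however, show that fixed parameters tuned to the true geometry succeed less often than adaptive ones. This raises the question we answer: *how much local acceleration can a fixed iteration deliver if it must also converge?*

The answer depends on one number. A fixed iteration forms each query as a weighted average of earlier outputs of the Griffin–Lim map. We call the mean age of this average the *lag*. GLA has lag one. A Schwarz–Pick estimate shows that fast local contraction forces a lag near zero. When the lag is less than half a step in absolute value, a sign change in the reconstruction can advance by one STFT frame per iteration and never stop.

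**Contributions.** We construct such a travelling sign change for every fixed-coefficient method whose lag is in $(-1/2,1/2)$, on a uniquely solvable STFT instance with any prescribed gap $\delta\le1/16$. It follows that convergence from all states limits the local speedup over GLA to $4+O(\delta)$, and we show that AGLA attains this order and constant. We determine the global convergence region of locally stable AGLA up to its boundary. For real signals, we then construct oscillations confined to finitely many frames. These make non-convergence typical on long noisy spectrograms, for every continuous compactly supported window shape at sufficiently high overlap, and for FGLA with the usual Hann window at 75% overlap. A short final result shows that adaptive coefficients escape the limit.

**Related work.** The closest result is the sufficient region of Nenov et al. (2024). We enlarge it when $\gamma>1$ and $\beta>0$, remove their hypothesis that the iterates eventually avoid zero coefficients, and prove the converse. Mezza et al. (2026) and Cicognani et al. (2026) give local guarantees for FGLA and its scheduled variant NAGLA. We take the local spectral model and the minimax criterion from Anonymous (2026).

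Cycles of momentum methods are well studied on strongly convex functions (Lessard et al., 2016). Goujaud et al. (2023) used them to rule out heavy-ball acceleration, and Hernanz (2026) found the optimal constant. Pasechnyuk-Vilensky and Takáč (2026) identified a half-step phase rule for stationary linear methods, of which our lag threshold is a relative. Those works choose the objective freely by interpolation, in a class on which Nesterov's method does accelerate. Here the objective must come from an STFT, and no fixed-coefficient method escapes.

Three of our tools are borrowed. The sorted sinusoid in Appendix D.1 is the projected-cycle idea of Fotopoulos et al. (2026); see also Seiler and Carrasco (2021). Complex-analytic rate bounds for linear methods appear in Ugrinovskii et al. (2023) and Wu et al. (2024). The adaptive method combines heavy ball (Polyak, 1964), parameter correction in the manner of Hageman and Young (1981), and a monotone safeguard (Li and Lin, 2015).

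## 2 PROBLEM SETUP AND LAG

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. An *instance* consists of an injective $\mathbb K$-linear map $T:\mathbb K^L\to\mathbb C^M$ and magnitudes $s\in[0,\infty)^M$. Orthogonality refers to the real part of the Hermitian product. Put
$$\mathcal U=\operatorname{range}T,\quad \mathcal M_s=\{c:|c_i|=s_i\},\quad G=P_{\mathcal U}P_{\mathcal M_s},\quad f=\tfrac12d_{\mathcal M_s}^2 .$$
Here $(P_{\mathcal M_s}c)_i=s_ic_i/|c_i|$, with value $s_i$ when $c_i=0$.

An *STFT instance* has hop $a$, $Q$ channels, and a real window $g$ supported on at most $Q$ consecutive integers:
$$(Tx)_{j,k}=\sum_tg(t)\,x(ja+t)\,e^{-2\pi ikt/Q},$$
with time taken modulo $L$. We call $j$ the frame and $k$ the row.

Let $c^\star\in\mathcal U\cap\mathcal M_s$, with all $s_i>0$. Let $V$ be the tangent space of $\mathcal M_s$ at $c^\star$, and let $\mathcal O^\star$ be the orbit of $c^\star$ under the unit scalars of $\mathbb K$. The transverse space $\mathcal N_\star$ is $\mathcal U\cap(ic^\star)^\perp$ for complex signals and $\mathcal U$ for real signals. The Jacobian $J_\star=P_{\mathcal U}P_V$ is self-adjoint and positive semidefinite on $\mathcal U$, and $I-J_\star$ is the Hessian of $f|_{\mathcal U}$ (Anonymous, 2026, Section 3; the computation is the same for real signals). The *gap* is
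$$\delta=1-\lambda_+,\qquad \lambda_+=\lambda_{\max}(J_\star|_{\mathcal N_\star}).$$
We call $c^\star$ *regular* if $\delta>0$.

The lower spectral edge is always zero, because $c^\star\in\mathcal N_\star$ and $c^\star\perp V$. The interval relevant to local design is therefore $[0,1-\delta]$.

**Definition 2.1 (Fixed-coefficient method).** A fixed-coefficient method is a recursion on $\xi_n\in\mathcal U^m$,
$$\xi_{n+1}=A\xi_n+b\,G(c_n),\qquad c_n=e^\top\xi_n,\tag{2.1}$$
where $A\in\mathbb R^{m\times m}$ and $b,e\in\mathbb R^m$. We require that the spectral radius satisfy $\rho(A)<1$, and that $\Psi(1)=1$, where
$$\Psi(z)=e^\top(zI-A)^{-1}b=\sum_{k\ge1}\psi_kz^{-k}.$$
The *lag* and the *local factor* of the method are
$$\tau=\sum_{k\ge1}k\psi_k=-\Psi'(1),\qquad R(\delta)=\max_{0\le\lambda\le1-\delta}\rho(A+\lambda be^\top).$$
The method is *universally convergent* if $(c_n)$ converges on every instance from every initial state.

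The condition $\Psi(1)=1$ makes fixed points of $G$ stationary, and $\rho(A)<1$ is stability of the mode $\lambda=0$. Both $m$ and the coefficients may depend on $\delta$. Universal convergence does not require the limit to be a solution.

AGLA has parameters $\alpha,\beta\ge0$ and $\gamma>0$, state $(t_n,t_{n-1})$, and update
$$c_n=t_n+\alpha(t_n-t_{n-1}),\qquad t_{n+1}=(1-\gamma)\big(t_n+\beta(t_n-t_{n-1})\big)+\gamma G(c_n).$$
It starts *at rest* if $t_0=t_{-1}$. Direct calculation gives
$$\Psi(z)=\frac{\gamma((1+\alpha)z-\alpha)}{z^2-(1-\gamma)((1+\beta)z-\beta)},\qquad \tau=\frac{1-C_1}{\gamma},\qquad C_1=(1-\gamma)\beta+\gamma\alpha.\tag{2.2}$$
FGLA is the case $\gamma=1$, with $\tau=1-\alpha$. For AGLA, $R(\delta)$ is the criterion minimized by Anonymous (2026).

## 3 A SHORT LAG PREVENTS CONVERGENCE

**Theorem 3.1 (Half-step obstruction).** *Let a fixed-coefficient method have $|\tau|<1/2$. Let $0<\delta\le1/16$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$. There is an STFT instance, with hop one and a positive, nearly rectangular window, such that:*

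1. *It has a solution that is unique up to global phase, is regular, and has gap exactly $\delta$.*
2. *From some initial state, $(c_n)$ does not converge, even modulo global phase.*

*If $\mathbb K=\mathbb R$, property 2 persists under all sufficiently small changes of the magnitudes and the initial state. For AGLA with $\beta=0$, $1\le\gamma<2$ and $\alpha\le1$, the initial state can be chosen at rest.*

The true signal is constant, so nearly all of its energy lies in the real row $k=0$. Suppose the reconstruction changes sign between frames $-1$ and $0$. For a long window, $G$ replaces this jump by a ramp whose value at frame $j$ is about $2j+1$. If the jump has been advancing by one frame per iteration, the current query there is about
$$\sum_{k\ge1}\psi_k\big(2(j+k)+1\big)=2j+1+2\tau .$$
This has the sign of $2j+1$ for every integer $j$ exactly when $|\tau|<1/2$. The motion then sustains itself. The other rows carry too little energy to disturb it, but their phases control the gap. Appendices A and B give the proof.

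## 4 FROM THE LAG TO A SHARP LIMIT ON ACCELERATION

Within AGLA, the half-step threshold is exact.

**Theorem 4.1 (Convergence region of AGLA).** *Consider AGLA parameters with $\rho(A)<1$ and $C_1\le1$. If*
$$\gamma(1+2\alpha)+2(1-\gamma)\beta<2,\tag{4.1}$$
*equivalently $\tau>1/2$, then AGLA is universally convergent. If the inequality is strictly reversed, the conclusions of Theorem 3.1 hold.*

The two standing assumptions follow from linear stability modulo phase at any regular complex solution.

**Corollary 4.2 (Thresholds for existing designs).**

1. *FGLA is universally convergent for $0\le\alpha<1/2$, and is not for $1/2<\alpha\le1$.*
2. *The best-performing AGLA triple $(1.05,1.35,1.25)$ of Nenov et al. (2024) has lag $0.02$ and is not universally convergent.*
3. *The geometry-optimal AGLA design of Anonymous (2026) for $[0,\lambda_+]$ is universally convergent if $0<\lambda_+<6-3\sqrt3\approx0.804$, and is not if $6-3\sqrt3<\lambda_+<1$.*
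4. *For $15/16\le\lambda_+<1$, that design and optimally tuned FGLA each fail from rest on an instance with exactly the edge $\lambda_+$ for which they were tuned.*

Additional memory does not help. Every fixed-coefficient method with $R(\delta)\le q$, where $0<q<1$, satisfies
$$|\tau|\le\frac{4\delta}{(1-\delta)(q^{-1}-q)}.\tag{4.2}$$
The reason is that $\Psi$ omits the ray $[1/(1-\delta),\infty)$ on $|z|>q$, while $\Psi(1)=1$ lies close to that ray. Combined with Theorem 3.1, this gives our main result.

**Theorem 4.3 (Factor-four limit).** *Let $0<\delta\le1/16$.*

1. *Every fixed-coefficient method with $R(\delta)<e^{-4\delta/(1-\delta)}$ has $|\tau|<1/2$. It therefore fails, from some initial state, on a uniquely solvable regular STFT instance with gap $\delta$.*
2. *For every $q$ with $\frac{1-2\delta}{1+2\delta}<q<1$, AGLA with*
$$\alpha=0,\qquad\gamma=\frac{(1-q)^2}{\delta},\qquad\beta=\frac{q^2}{1-\gamma}$$
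*is universally convergent and has $R(\delta)=q$.*

*Hence the infimum of $R(\delta)$ over universally convergent fixed-coefficient methods is $1-4\delta+O(\delta^2)$.*

**Why knowing the geometry does not help.** The method in part 1 may be designed with exact knowledge of the spectral interval, and the failing instance has that same interval. If the method converges on all such instances, its speedup $\log R(\delta)/\log(1-\delta)$ over GLA is at most $4/(1-\delta)$. Without the convergence requirement, the speedup can be of order $\delta^{-1/2}$. Appendix C proves the results of this section.

## 5 DOES FAILURE OCCUR WITH STANDARD WINDOWS?

Theorem 3.1 uses a special window and signal. We now fix the window, take $\mathbb K=\mathbb R$, and let $L\to\infty$ through multiples of the hop.

**Assumption 5.1 (Noisy magnitudes).** The variables $s_{j,k}$ with $0\le k\le Q/2$ are independent, and $s_{j,Q-k}=s_{j,k}$. For each nonempty open interval $J\subset(0,\infty)$, the probability that $s_{j,k}\in J$ has a positive lower bound independent of $j$, $k$ and $L$.

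For example, $s=|Tx+\zeta|$ qualifies for any uniformly bounded recording $x$ and independent Gaussian coefficient noise $\zeta$ of any fixed positive variance.

We use two initializations, both with randomness independent of $s$. In a *Gaussian start*, the components of $\xi_0$ are STFTs of independent white-noise signals. In the usual *random-phase start* of FGLA, $t_0=t_{-1}=P_{\mathcal U}(se^{i\phi})$. The phases are independent and uniform for $0\le k\le Q/2$, and the remaining rows are filled by conjugation.

**Theorem 5.2 (Typical non-convergence).** *Under Assumption 5.1, in each case below there are constants $C,c>0$ such that*
$$\mathbb P\big((c_n)\text{ converges modulo sign}\big)\le Ce^{-cL}.$$

1. *The method has fixed coefficients, $|\tau|<1/2$, and a Gaussian start. The window is $g(t)=g_0(t/w)$ for $-w/2\le t<w/2$, where $w\le Q$ and $g_0\not\equiv0$ is continuous on $[-\frac12,\frac12]$. The ratio $a/w$ is below a positive threshold depending only on $g_0$ and the method. For FGLA with $1/2<\alpha<1$, the random-phase start is also allowed.*
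2. *The window is the Hann window $\cos^2(\pi t/w)$, with $Q=w=4a$ and $a$ even. The method is FGLA with a random-phase start and any momentum sequence $\alpha_n\in[\alpha_0,1]$, where $\alpha_0>\pi/(\pi+1)\approx0.759$.*

Part 1 applies to every method that beats the limit of Theorem 4.3. Part 2 covers momentum $0.99$ at window sizes such as 512 and 2048. It also covers the NAGLA momentum schedule tested by Anonymous (2026).

The proof, in Appendix D, builds an oscillation on finitely many frames. Since $G$ discards the moduli of its input, the rest of the iterate affects these frames only by an amount bounded by the neighbouring magnitudes. A long noisy recording contains many independent opportunities for this local pattern. The pattern is rare, so the resulting $c$ is extremely small. The theorem excludes a high-probability convergence guarantee that is uniform in $L$. It does not estimate failure rates at practical lengths.

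## 6 FEEDBACK RESTORES THE ACCELERATED RATE

The following method reads objective values and needs no spectral information. Start from any $x\in\mathcal U$. In stage $k=2,3,\dots$, set $d=1-1/k$ and run this block $k^2$ times:

1. With $q=\frac{1-\sqrt d}{1+\sqrt d}$ and $z_{-1}=z_0=x$, compute $z_1,\dots,z_k$ from
$$z_{i+1}=z_i+(1+q)^2(G(z_i)-z_i)+q^2(z_i-z_{i-1}).$$
2. If $f(z_k)>k^4q^{2k}f(x)$ and $d>1/k$, decrease $d$ by $1/k$.
3. Put $x'=z_k$ if $f(z_k)\le f(x)$ and $\|z_k-x\|\le k^{-4}$, and put $x'=x$ otherwise. Replace $x$ by $G(x')$.

Let $x^{(n)}$ be the current point after $n$ evaluations of $G$.

**Theorem 6.1 (Convergence with acceleration).** *On every instance and from every start, $x^{(n)}$ converges. If the limit is a regular solution with gap $\delta$, then*
$$\limsup_{n\to\infty}\operatorname{dist}(x^{(n)},\mathcal O^\star)^{1/n}\le\frac{1-\sqrt\delta}{1+\sqrt\delta}.$$

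This factor solves $(1-q)^2=\delta(1+q)^2$. For $\delta<1$ it is smaller than the online factor of Anonymous (2026), which solves $(1-q)^2=\delta(1+q)$ and assumes a consistent spectral estimator. The scheme is meant to establish the separation and is not tuned for practice. Appendix E gives the proof.

## 7 DISCUSSION AND CONCLUSION

Local geometry permits a speedup of order $\delta^{-1/2}$ over Griffin–Lim. A fixed-coefficient method that always converges can realize only a factor $4+O(\delta)$ of it, while an adaptive method can realize the full order. The restriction $\alpha<1/2$ in the global theory of FGLA thus reflects the algorithm's actual threshold. These results agree in direction with the robustness advantage of adaptation reported by Anonymous (2026), although we do not claim that our orbits cause the failures observed there.

Several cases remain open. We do not decide the boundary $\tau=1/2$ or treat periodic restart schedules. For general methods, the failing state need not be at rest. For complex signals, the failing orbits lie in the real subspace and are not shown to attract. We also do not know whether Theorem 5.2 holds without noise.

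## REPRODUCIBILITY STATEMENT

No result depends on numerical experiments. Appendices A–E contain the proofs. Beyond the local linearization recalled in Section 2, they use the Schwarz–Pick lemma and the Łojasiewicz gradient inequality, each stated where it is applied.

## A SELF-SUSTAINING SIGN PATTERNS

For an STFT, $T^*T$ is multiplication by $S(t)=Q\sum_jg(t-ja)^2$. Hence $P_{\mathcal U}=TS^{-1}T^*$ for complex signals and $P_{\mathcal U}=TS^{-1}\Re\,T^*$ for real signals. Frames that do not overlap therefore do not interact. The two projectors agree on conjugate-symmetric arrays. So, for symmetric magnitudes, every orbit of the real problem is also an orbit of the complex problem.

Take $\mathbb K=\mathbb R$. Let $I$ be a set of coefficients in rows $0$ and $Q/2$, which are real. Let $\Gamma$ be the $I\times I$ block of $TS^{-1}T^*$. Let $\bar s$ be positive on $I$ and zero elsewhere.

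A periodic sequence $\sigma_n\in\{\pm1\}^I$, $n\in\mathbb Z$, has the *field*
$$Y_n=\sum_{k\ge1}\psi_k\,\Gamma(\bar s\sigma_{n-k}).$$
Call the sequence *self-sustaining* if $\sigma_n(i)Y_n(i)>0$ for all $n$ and $i$, and some product $\sigma_n(i)\sigma_n(i')$ is not constant in $n$. In that case
$$\bar\xi_n=\sum_{k\ge1}A^{k-1}b\,P_{\mathcal U}(\bar s\sigma_{n-k})\tag{A.1}$$
is an orbit of (2.1) for the magnitudes $\bar s$, with $\bar c_n|_I=Y_n$.

**Lemma A.1 (Sign locking).** *Let $(\bar\xi_n)_{n\ge0}$ be any orbit for $\bar s$ with $|\bar c_n(i)|\ge\mu>0$ for all $n\ge0$ and $i\in I$. There is an $\varepsilon_0>0$, depending only on $\mu$ and the method, with the following property. Suppose that, on another real STFT instance with the same index set,*
$$\|G(c)|_I-\Gamma(\bar s\operatorname{sgn}c|_I)\|_\infty\le\varepsilon_0\tag{A.2}$$
*whenever $c\in\mathcal U$ has no zero on $I$. If $\|(\xi_0-\bar\xi_0)|_I\|_\infty\le\varepsilon_0$, then $|c_n(i)-\bar c_n(i)|\le\mu/2$ for all $n\ge0$ and $i\in I$.*

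*Proof.* If the signs agree on $I$ before time $n$, linearity bounds the difference at time $n$ by
$$\varepsilon_0\Big(\sup_l\|e^\top A^l\|_1+\sum_k|\psi_k|\Big).$$
Choose $\varepsilon_0$ so that this is at most $\mu/2$, and use induction. □

If the signs follow a self-sustaining pattern, the phase-invariant product $c_n(i)\overline{c_n(i')}$ is infinitely often at least $\mu^2/4$ and infinitely often at most $-\mu^2/4$. Thus $(c_n)$ does not converge modulo phase.

For an unchanged window, the left side of (A.2) is at most the Euclidean norm of $s-\bar s$ over the frames that overlap a frame of $I$. This holds because $P_{\mathcal U}$ is local and nonexpansive.

## B PROOF OF THE HALF-STEP OBSTRUCTION

Let $w$ be odd and large. Take $a=1$, $Q=w$ and $L=4w$, and index rows by $|k|<w/2$. Put $u_k=e^{i\vartheta\operatorname{sgn}k}$. Let $p$ be the real sequence on $|t|<w/2$ whose DFT equals $0$ at $k=0$ and $u_k$ elsewhere. Define
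$$g=1+\varepsilon p\quad\text{on }|t|<w/2,\qquad x^\star\equiv1,\qquad s=|Tx^\star|.$$
Then $c^\star_{j,0}=w$, and $c^\star_{j,k}=\varepsilon u_k$ for $k\ne0$. We choose $w$ first, then $\varepsilon>0$, and finally $\vartheta$.

### B.1 The travelling sign change

First take $\varepsilon=0$. Let $I$ be row $0$, with $\bar s=w$ there. Then $\Gamma_{jj'}=(w-|j-j'|)_+/w^2$, with cyclic distance.

Let $\sigma$ equal $1$ on $[0,2w)$ and $-1$ on $[-2w,0)$. Put $\sigma_n(j)=\sigma(j-n)$ and $F=\Gamma(w\sigma)$. Summing the triangular kernel gives
$$F(j)=2j+1-\frac{j(j+1)}w\ge j+1\qquad(0\le j<w),$$
and
$$F(-1-j)=F(j+2w)=-F(j),\qquad |F(j+1)-F(j)|\le2 .$$
The field is $Y_n(j)=Y(j-n)$, where $Y(j)=\sum_k\psi_kF(j+k)$. By antiperiodicity it suffices to check $-w\le j<w$.

Put $\Lambda=2\sum_kk|\psi_k|$, which does not depend on $w$. Since $\sum_k\psi_k=1$, we have $|Y-F|\le\Lambda$. Hence $\sigma(j)Y(j)\ge1$ whenever $|j+\frac12|\ge\Lambda+1$.

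For each fixed $j$, the bound $|F(j+k)|\le1+2|j+k|$ and dominated convergence give
$$Y(j)\longrightarrow2j+1+2\tau\qquad(w\to\infty).\tag{B.1}$$
Applying this to the finitely many remaining $j$ shows that $\sigma Y\ge\frac12-|\tau|>0$ everywhere, for all large $w$. The pattern is therefore self-sustaining.

### B.2 Starting at rest

Consider AGLA with $\beta=0$, $1\le\gamma<2$ and $\alpha\le1$. On the orbit (A.1), row $0$ of $\bar t_0$ equals $\sum_k\gamma(1-\gamma)^{k-1}F(j+k)$. These weights have mean $1/\gamma\in(\frac12,1]$. The argument of B.1 shows that this row strictly has the signs $\sigma$, except at $j=-1$ and $j=2w-1$. There its values tend to $2/\gamma-1$ and $1-2/\gamma$.

Let $\eta=3/(4\gamma-2)$. Since $(2/\gamma-1)(2\gamma-1)\le1$, we have $\eta>2/\gamma-1$. Choose $h\in\mathcal U$ whose row $0$ equals $-\eta$ at $-1$, equals $\eta$ at $2w-1$, and vanishes elsewhere. Such an $h$ exists: this antiperiodic sequence contains only odd frequencies $l$, and the symbol $\sin(\pi l/4)/\sin(\pi l/4w)$ of row $0$ is nonzero at those frequencies.

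Start from $t_0=t_{-1}=\bar t_0+h$. Then $c_0$ has the signs $\sigma_0$. As long as the signs agree with the pattern,
$$c_n-\bar c_n=(1-\gamma)^{n-1}\big((1+\alpha)(1-\gamma)-\alpha\big)h\qquad(n\ge1).$$
On row $0$, this difference is supported on the two exceptional frames and has modulus at most $\frac32(\gamma-1)^{n-1}$.

For $n\ge n_0$, with $n_0$ independent of $w$, this is less than half the margin $\frac12-|\tau|$. For $1\le n<n_0$, (B.1) shows that $|\bar c_n|$ at those frames tends to $2n+1-2\tau>2$. For large $w$, the orbit from rest thus follows $\sigma_n$ forever, with a uniform margin.

### B.3 Uniqueness and the prescribed gap

For small $\varepsilon>0$, the window and all magnitudes are positive. Since the hop is one, $T^*T$ is a multiple of the identity. If $|Tx|=s$, it follows that $\|x\|^2=L$, and row $0$ of $Tx$ has squared norm $Lw^2$. That row is a convolution with a positive kernel of mass $w$, whose symbol has modulus less than $w$ at every nonzero frequency. Hence $x$ is a constant of modulus one.

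The normal component of $Tv$ at $c^\star$ has coordinates $\Re(\bar u_k(Tv)_{j,k})$. The gap is therefore
$$\delta(\varepsilon,\vartheta)=\min_{v\ne0}\frac{\|\Re(\bar u\,Tv)\|^2}{\|Tv\|^2}.$$
The minimum is over real $v$ if $\mathbb K=\mathbb R$, and over complex $v$ with $\sum_t\Im v(t)=0$ if $\mathbb K=\mathbb C$. This expression is continuous in $(\varepsilon,\vartheta)$, including at $\varepsilon=0$, where we now evaluate it.

Put $\omega_k=2\pi k/w$ and
$$D(\nu)=\frac1w\sum_{|t|<w/2}e^{i\nu t}=\frac{\sin(w\nu/2)}{w\sin(\nu/2)}.$$
Orthogonality of characters gives $\sum_kD(\nu-\omega_k)^2=1$ and $\sum_kD(\nu-\omega_k)D(\nu+\omega_k)=D(2\nu)$. On real $v$, the quotient is the Rayleigh quotient of a circulant form with symbol
$$\begin{aligned}H(\nu)&=\tfrac14\sum_k\big|\bar u_kD(\nu-\omega_k)+u_kD(\nu+\omega_k)\big|^2\\&=\tfrac12\Big(1+D(\nu)^2+\cos2\vartheta\,\big(D(2\nu)-D(\nu)^2\big)\Big).\end{aligned}$$
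On imaginary $v$ the symbol is $1-H(\nu)$, and $\nu=0$ is excluded. There are no cross terms, because the real and imaginary parts of $v$ contribute arrays that are even and odd in $k$, respectively.

At $\vartheta=\pi/2$ we have $H(\pi)=w^{-2}$. Thus $\delta(0,\pi/2)<\delta$ for large $w$.

At $\vartheta=\pi/4$ the two symbols are $(1\pm D^2)/2$. For $\nu=2\pi l/L$, the value $|D(\nu)|$ tends to $2\sqrt2/\pi$ when $l=1$ and to $2/\pi$ when $l=2$. It is at most $2/l$ when $3\le l\le2w$. Hence
$$\liminf_{w\to\infty}\delta(0,\pi/4)\ge\tfrac12(1-8/\pi^2)>1/16 .$$

For large $w$ and all small $\varepsilon>0$, we obtain $\delta(\varepsilon,\pi/2)<\delta<\delta(\varepsilon,\pi/4)$. The intermediate value theorem gives a $\vartheta$ with gap exactly $\delta$.

*Proof of Theorem 3.1.* Fix $w$ large enough for B.1–B.3. As $\varepsilon\to0$, the transform, the projector and the magnitudes converge to those of B.1, uniformly in $\vartheta$. So (A.2) holds with room to spare for small $\varepsilon$. Initialize with the same time-domain signals as in B.1, or in B.2 for a start at rest. Lemma A.1 gives non-convergence and its persistence for real signals. The same orbit serves for complex signals. Subsection B.3 gives property 1. □

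## C PROOF OF THE CONVERGENCE REGION AND THE FACTOR-FOUR LIMIT

### C.1 Descent and finite length

For $c,c'\in\mathcal U$, expanding $f(c')\le\frac12\|c'-P_{\mathcal M_s}c\|^2$ gives
$$f(c')\le f(c)+\langle c-G(c),c'-c\rangle+\tfrac12\|c'-c\|^2.\tag{C.1}$$

**Lemma C.1 (Finite length).** *Let $(c_n,v_n)$ be bounded in $\mathcal U^2$, let $\kappa\ge0$, and put $E_n=f(c_n)+\kappa\|v_n\|^2$. Suppose that $r_n\ge0$ and that, for some $K>0$,*
$$E_n-E_{n+1}\ge r_n^2/K,\qquad\|c_n-G(c_n)\|+\|v_n\|\le Kr_n .$$
*Then $\sum_nr_n<\infty$.*

*Proof.* The function $\mathcal E(c,\phi,v)=\frac12\|c-se^{i\phi}\|^2+\kappa\|v\|^2$ is real analytic on $\mathcal U\times\mathbb R^M\times\mathcal U$. Choose $\phi_n\in[0,2\pi]^M$ with $se^{i\phi_n}=P_{\mathcal M_s}c_n$. This choice minimizes $\mathcal E$ in $\phi$, even if $c_n$ has zeros. So at $(c_n,\phi_n,v_n)$ the value is $E_n$ and the gradient is $(c_n-G(c_n),0,2\kappa v_n)$.

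By the inequality of Łojasiewicz (1963), every point $z$ has a neighbourhood on which $|\mathcal E-\mathcal E(z)|^\theta\le K'\|\nabla\mathcal E\|$, for some $\theta\in(0,1)$ and $K'>0$. The cluster points of the sequence form a compact set on which $\mathcal E=E_\infty:=\lim E_n$. A finite cover gives $(E_n-E_\infty)^\theta\le K''r_n$ for large $n$.

If $E_n=E_\infty$ for some $n$, then $r_n$ vanishes from there on. Otherwise concavity gives
$$(E_n-E_\infty)^{1-\theta}-(E_{n+1}-E_\infty)^{1-\theta}\ge\frac{1-\theta}{KK''}\,r_n ,$$
and we sum over $n$. □

### C.2 The AGLA region

*Proof of Theorem 4.1.* If (4.1) is strictly reversed, then $0\le\tau<1/2$ and Theorem 3.1 applies.

Now let $\tau>1/2$. With $v_n=t_n-t_{n-1}$, AGLA reads
$$v_{n+1}=C_1v_n-\gamma(c_n-G(c_n)).$$
Put $v^\pm=(v_{n+1}\pm v_n)/2$. Then
$$c_{n+1}-c_n=v^++(1+2\alpha)v^-,\qquad c_n-G(c_n)=-\tau v^+-\frac{1+C_1}\gamma v^- .$$
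Define
$$B=\frac{1+C_1}\gamma-\frac{1+2\alpha}2=\frac{\det(I+A)}{2\gamma},$$
which is positive because $\rho(A)<1$. By (C.1),
$$f(c_{n+1})-f(c_n)\le-\big\langle(\tau-\tfrac12)v^++Bv^-,\;v^++(1+2\alpha)v^-\big\rangle .$$
The cross term telescopes, since $4\langle v^+,v^-\rangle=\|v_{n+1}\|^2-\|v_n\|^2$. With $4\kappa=(\tau-\frac12)(1+2\alpha)+B>0$, we obtain
$$E_n-E_{n+1}\ge(\tau-\tfrac12)\|v^+\|^2+B(1+2\alpha)\|v^-\|^2 .$$
As $f$ is coercive, $(c_n,v_n)$ is bounded. Lemma C.1 applies with $r_n=\|v_n\|+\|v_{n+1}\|$. Thus $t_n$ converges, and so does $c_n$. □

*Proof of Corollary 4.2.* Part 1 follows from $\tau=1-\alpha$. In part 2, $C_1=0.975$, and $A$ has the characteristic polynomial $z^2+0.5875z-0.3375$, whose roots lie in $(-1,1)$.

For part 3, the design of Anonymous (2026, Theorem 4.1) has $\beta=0$, $\gamma=(1-q)^2/(1-\lambda_+)$ and $\alpha=q^2/(\gamma\lambda_+)$. Here $q\in(0,1)$ solves $q^2-(3-\lambda_+)q+\lambda_+=0$. Eliminating $\lambda_+$ gives
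$$\lambda_+=\frac{q(3-q)}{1+q},\qquad\gamma=1+q,\qquad\alpha=\frac q{3-q},\qquad\tau=\frac1{1+q}-\frac q{3-q}>0 ,$$
and $\rho(A)=q$. As $q$ increases, $\lambda_+$ increases and $\tau$ decreases. We have $\tau=1/2$ at $q=2\sqrt3-3$, where $\lambda_+=6-3\sqrt3$.

Optimally tuned FGLA has $\alpha=(1-\sqrt\delta)/(1+\sqrt\delta)$, which is at least $3/5$ for $\delta\le1/16$. Both designs thus meet the conditions for a start at rest in Theorem 3.1. This proves part 4. □

### C.3 Fast contraction forces a short lag

*Proof of (4.2).* For $|z|>q\ge R(\delta)\ge\rho(A)$,
$$\det(zI-A-\lambda be^\top)=\det(zI-A)\,(1-\lambda\Psi(z)).$$
The left side is nonzero for $0\le\lambda\le1-\delta$. Therefore $1-(1-\delta)\Psi(z)$ avoids $(-\infty,0]$, and
$$\chi(u)=\sqrt{1-(1-\delta)\Psi(q/u)},\qquad\chi(0)=1,$$
is holomorphic on the unit disk with positive real part.

For such functions, the Schwarz–Pick lemma states that $|\chi'(u)|\le2\Re\chi(u)/(1-|u|^2)$. At $u=q$ we have $\chi=\sqrt\delta$ and $|\chi'|=(1-\delta)|\tau|/(2q\sqrt\delta)$. Rearranging gives (4.2). □

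*Proof of Theorem 4.3.* For part 1, choose $q$ with $R(\delta)<q<e^{-4\delta/(1-\delta)}$. Then
$$q^{-1}-q\ge2\log(1/q)>\frac{8\delta}{1-\delta},$$
so (4.2) gives $|\tau|<1/2$.

For part 2, $1-q<4\delta$ implies $\gamma<16\delta\le1$, so $\beta>0$. The modal polynomial is
$$z^2-\big(1+q^2-\gamma(1-\lambda)\big)z+q^2 .$$
For $0\le\lambda\le1-\delta$, the bracket lies in $(0,2q]$. Both roots therefore have modulus $q$. Finally $\tau=\delta(1+q)/(1-q)>1/2$, so Theorem 4.1 applies. □

## D LOCALIZED OSCILLATIONS

We construct self-sustaining patterns on sets $I$ that do not depend on $L$. We may assume that $L$ is large enough to exclude wrap-around. Multiplying $\Gamma$ by a positive constant does not affect the definition.

### D.1 General windows at high overlap

**Step 1: a scalar cycle.** Choose $\varphi\in(0,\frac12]$ with $\varphi-\tau\in(0,\frac12)$, taking $\varphi=\frac12$ if $\tau>0$. For $\theta=2\pi/N$, write $\Psi(e^{i\theta})=re^{-i\theta\tau_N}$, where $r\to1$ and $\tau_N\to\tau$ as $N\to\infty$. Fix $N\ge3$ with $r>0$ and $\varphi-\tau_N\in(0,\frac12)$. Put
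$$x_n=\cos\big(\theta(n+\varphi)\big),\qquad y_n=\sum_k\psi_kx_{n-k}=r\cos\big(\theta(n+\varphi-\tau_N)\big).$$

For every $\varphi'\in(0,\frac12)$, the $N$ numbers $\cos(\theta(n+\varphi'))$ are distinct. Their order is therefore independent of $\varphi'$. Sorting one period so that $y_{(1)}<\dots<y_{(N)}$ thus also gives $x_{(1)}\le\dots\le x_{(N)}$.

Choose $h_i\in(y_{(i)},y_{(i+1)})$, and set
$$\sigma_n(i)=\operatorname{sgn}(y_n-h_i),\qquad\bar s_i=\tfrac12(x_{(i+1)}-x_{(i)}),\qquad\bar x=\tfrac12(x_{(1)}+x_{(N)}).$$
Discard the indices with $\bar s_i=0$. Then $x_n=\bar x+\sum_i\bar s_i\sigma_n(i)$. With the distinct biases $\eta_i=\bar x-h_i$, we get
$$\sigma_n(i)\Big(\sum_k\psi_k\sum_{i'}\bar s_{i'}\sigma_{n-k}(i')+\eta_i\Big)=|y_n-h_i|>0.\tag{D.1}$$
If $\varphi=\frac12$, then $x_{-1}=x_0$, and hence $\sigma_{-1}=\sigma_0$. For FGLA, the orbit (A.1) then contains a state at rest.

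**Step 2: two anchors supply the biases.** Extend $g_0$ by zero and let
$$K(z)=\|g_0\|_2^{-2}\int g_0(u)g_0(u-z)\,du .$$
This function is continuous and even, with $K(0)=1$. Put $z_*=\sup\{z:K(z)\ne0\}$.

The function $\Delta(z)=K(z-z_*)-K(z+z_*)$ is continuous and odd, and it equals $K(z_*-z)$ for $z>0$. It is therefore nonzero at points arbitrarily close to $0$, and it maps every neighbourhood of $0$ onto a neighbourhood of $0$. For large $W$ we can choose distinct $z_i$ with $W\Delta(z_i)=\eta_i$, in such a way that $z_i\to0$ as $W\to\infty$.

Place the weight $\bar s_i$ at $z_i$. Add anchors of weight $W$ at $\pm z_*$, with constant signs $\pm1$. For the interaction kernel $K(z-z')$, the field at $z_i$ tends to the bracket in (D.1) as $W\to\infty$. The fields at the anchors are $\pm W+O(1)$. Fix $W$ so large that all sign inequalities are strict.

**Step 3: discretization.** As $a/w\to0$, Riemann sums give
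$$S(t)=\frac{Qw}a\big(\|g_0\|_2^2+o(1)\big),\qquad\frac Qa\,\Gamma_{(j,0),(j',0)}=K\Big(\frac{(j-j')a}w\Big)+o(1),$$
uniformly in $t$, $j$ and $j'$. Move each site to the nearest point of $(a/w)\mathbb Z$ and use the corresponding frame in row $0$. The finitely many strict inequalities persist for small $a/w$. The anchors keep their signs while other signs change, so the pattern is self-sustaining.

### D.2 The Hann window at 75% overlap

**Step 1: the kernels.** Here $S$ is constant, and we normalize $\Gamma$ to have unit diagonal. Since $a$ is even, frames at distance $d$ interact through one kernel $K_d$ within row $0$ and within row $Q/2$. They interact through a second kernel $X_d$ between these rows. The two kernels are proportional to $\sum_tg(t)g(t-da)$ and $\sum_t(-1)^tg(t)g(t-da)$. Both are even in $d$ and vanish for $|d|\ge4$.

With $\omega=\pi/(2a)$ and $0\le d\le3$,
$$4\,g(u+da/2)\,g(u-da/2)=\big(\cos\omega u+\cos(d\pi/4)\big)^2\qquad\big(|u|\le(4-d)a/2\big).$$
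The endpoint terms vanish. We may therefore use the identity $\sum''_{|u|\le l}\cos\nu u=\sin(\nu l)\cot(\nu/2)$, where $\sum''$ gives the endpoints half weight. It yields
$$K_1=\frac12+\frac{\cot(\omega/2)-\frac12\cot\omega}{6a}\ge\frac{\pi+1}{2\pi},\qquad K_2=\frac16 .$$
The inequality uses $\cot(\omega/2)-\frac12\cot\omega\ge3/(2\omega)$, which follows termwise from the Laurent series of $\cot$. Bounding each summand gives $0\le K_3\le(1-1/\sqrt2)^2/6<1/60$.

The same identity, with $\nu$ shifted by $\pi$, gives
$$|X_3|=\frac{\frac12\tan\omega-\tan(\omega/2)}{6a}>0 .$$
Moreover $\sum_dX_d=0$, because $\sum_dg(t-da)=2$ and $\sum_t(-1)^tg(t)=0$.

**Step 2: a bouncing sign change.** Since $\alpha_0>\pi/(\pi+1)$, we can choose $N$ with $2\alpha_0K_1\cos\theta>1$, where $\theta=\pi/(N+1)$. Give frames $1,\dots,N$ of row $0$ the weights $\bar s_j=\sin j\theta$, and put $\bar s_0=\bar s_{N+1}=0$.

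In configuration $\ell$, the frames $j\le\ell$ are positive and the others are negative. We repeat the sequence of configurations
$$0,\,0,\,1,\dots,N-1,\,N,\,N,\,N-1,\dots,1 .$$

Fix $j$. Put $k_i=K_{i-j}\bar s_i$ and $Z_\ell=k_1+\dots+k_\ell$. The FGLA field at $j$ due to row $0$ is $2Z-Z_N$, where $Z$ takes one of two forms:

- After the configurations $(\max(\ell-1,0),\ell)$, it is $Z_\ell^+=Z_\ell+\alpha k_\ell$. The next configuration should be $\min(\ell+1,N)$.
- After the configurations $(\min(\ell+1,N),\ell)$, it is $Z_\ell^-=Z_\ell-\alpha k_{\ell+1}$. The next configuration should be $\max(\ell-1,0)$.

We therefore need a threshold strictly below $\mathcal P$ and strictly above $\mathcal Q$, for all $\alpha\in[\alpha_0,1]$, where
$$\mathcal P=\{Z^+_\ell\}_{\ell\ge j-1}\cup\{Z^-_\ell\}_{\ell\ge j+1},\qquad\mathcal Q=\{Z^+_\ell\}_{\ell\le j-2}\cup\{Z^-_\ell\}_{\ell\le j}.$$

Since $\sin x/x$ decreases on $(0,\pi]$, we have $\bar s_{j+d}\le\frac{d+1}2\bar s_{j+1}$. The bounds on $K_d$ then give $k_i<k_{j+1}$ for $i>j+1$ when $j<N$. Symmetrically, $k_i<k_{j-1}$ for $i<j-1$ when $j>1$.

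For $\ell\ge j+1$ it follows that $Z^\pm_\ell\ge Z_j+k_{j+1}-k_{\ell+1}>Z_j$. Also $Z_j^+>Z_j$. So every element of $\mathcal P$ other than $Z^+_{j-1}$ exceeds $Z_j$. In the same way, every element of $\mathcal Q$ other than $Z_j^-$ is below $Z_{j-1}$.

The two exceptions satisfy $Z^+_{j-1}\ge Z_{j-1}$ and $Z_j^-\le Z_j$. Even when they are computed with different momenta,
$$Z^+_{j-1}-Z^-_j\ge\alpha_0(k_{j-1}+k_{j+1})-k_j=(2\alpha_0K_1\cos\theta-1)\,\bar s_j>0 .$$
By compactness, one threshold $h_j$ works for all $\alpha\in[\alpha_0,1]$. A constant bias $\eta_j=Z_N-2h_j$ gives the field at $j$ the required signs.

**Step 3: row $Q/2$ supplies the biases.** Give frames $i=-2,\dots,N+3$ of that row positive signs and weights $W+v_i$. Since $\sum_dX_d=0$, their contribution at frame $j\in\{1,\dots,N\}$ of row $0$ is $\sum_iX_{j-i}v_i$. Since $X_3\ne0$, we can set $v_i=0$ for $i\le3$ and choose $v_4,\dots,v_{N+3}$ successively so that this sum equals $\eta_j$.

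As $K_d\ge0$, the fields at these sites of row $Q/2$ are at least $W-O(1)$. For large $W$, both their weights and their fields are positive. The pattern is therefore self-sustaining, with a margin uniform over all momentum sequences in $[\alpha_0,1]$.

The pair of configurations $(0,0)$ is a state at rest. Lemma A.1 remains valid with varying momentum, because errors of size $\varepsilon_0$ in $t_n$ and $t_{n-1}$ change $c_n$ by at most $3\varepsilon_0$.

### D.3 Independent blocks

*Proof of Theorem 5.2.* Take the pattern from D.1 or D.2. Let $\mathcal B$ be the set of frames that overlap a frame of $I$. Consider the event that $s$ is close to $\bar s$ on $\mathcal B$, and that the initial data are close to the pattern in the following sense.

For a Gaussian start, the samples covered by $\mathcal B$ should be close to those of the signals representing $\bar\xi_0$. For a random-phase start, the numbers $e^{i\phi}$ on $I$ should be close to the signs $\sigma$ of the state at rest. Then $t_0|_I=t_{-1}|_I$ is close to $\Gamma(\bar s\sigma)$.

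With small enough tolerances, Lemma A.1 shows that this event forces non-convergence, whatever happens outside $\mathcal B$. The event restricts a fixed number of independent variables to open intervals. Its probability is thus at least some $p_0>0$, uniformly over $L$ and over translations of $\mathcal B$.

For a constant $L_0$, there are $\lfloor L/L_0\rfloor$ translates of $\mathcal B$ with disjoint sample supports. Their events are independent. The probability of convergence is therefore at most $(1-p_0)^{\lfloor L/L_0\rfloor}$. □

## E PROOF OF CONVERGENCE WITH ACCELERATION

*Proof of Theorem 6.1.*

**Step 1: convergence.** Let $x'_l$ be the point selected in block $l$, and put $r_l=\|x'_l-G(x'_l)\|$. The selection rule and (C.1) give
$$f(x'_{l+1})\le f(G(x'_l))\le f(x'_l)-\tfrac12r_l^2 .$$
Lemma C.1 with $v_l=0$ gives $\sum_lr_l<\infty$. The accepted jumps have total length at most $\sum_kk^2k^{-4}<\infty$. Hence $x^{(n)}$ converges.

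**Step 2: the test passes when $d\le\delta$.** Suppose the limit is a regular solution. Near $\mathcal O^\star$, the map $G$ is smooth, and both $f$ and $\|x-G(x)\|^2$ are comparable to $\operatorname{dist}(x,\mathcal O^\star)^2$. By (C.1), each late block reduces $f$ by a fixed factor. Throughout a late stage $k$, the distance to $\mathcal O^\star$ is therefore at most $e^{-ck^2}$ for some $c>0$.

After a global phase rotation, write $x=c^\star+h$, with $h\in\mathcal N_\star$ and $\|h\|=\operatorname{dist}(x,\mathcal O^\star)$. The coefficients of the inner recursion are bounded. By induction, there is a constant $C$ such that $\|z_i-c^\star\|\le C^k\|h\|$, and $z_i-c^\star$ differs from its linearization by at most $C^k\|h\|^2$. Since $q\ge1/(4k)$, this remainder is at most $q^k\|h\|$ in late stages.

Let $d\le\delta$. For a Hessian eigenvalue $\mu\in[\delta,1]$, the number
$$y=\frac{1+q^2-(1+q)^2\mu}{2q}$$
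lies in $[-1,1]$. The linearized recursion multiplies that mode by $q^k(U_k(y)-qU_{k-1}(y))$, where $U_k$ is the Chebyshev polynomial of the second kind. As $|U_k(y)|\le k+1$,
$$\|z_k-c^\star\|\le(2k+2)\,q^k\|h\| .$$
Hence $f(z_k)\le k^4q^{2k}f(x)$ for large $k$, so the test in item 2 of the block passes.

**Step 3: counting evaluations.** In a late stage the test can fail only when $d>\delta$, and each failure lowers $d$ by $1/k$. So at most $k$ blocks fail, and $d\ge\delta-1/k$ throughout.

Let $q_k$ be the value of $q$ at $d=\delta-1/k$. In a passing block,
$$f(z_k)\le k^4q_k^{2k}f(x)\le f(x),\qquad\|z_k-x\|\le2C^ke^{-ck^2}\le k^{-4},$$
so the candidate is accepted.

Stage $k$ thus uses $k^2(k+1)$ evaluations and multiplies $f$ by at most $(k^4q_k^{2k})^{k^2-k}$. Each stage is a vanishing fraction of the total work, $f$ never increases, and $q_k\to(1-\sqrt\delta)/(1+\sqrt\delta)$. Since $f$ is comparable to the squared distance, taking $n$th roots proves the claim. □
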